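\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\eps{\varepsilon}
\def\bs{\boldsymbol}
\def\hat{\widehat}
\def\Ex{\mathop{\mathbb{E}}\nolimits}
\def\Pr{\mathop{\mathbb{P}}\nolimits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\beps}{\bs{\eps}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}

\begin{center}
\textbf{\Large Ranking by Residuals\\[0.5ex] beyond Small Leverage and Gaussian Errors}

\bigskip
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
When $n$ units are ranked by their least squares residuals, the result differs from the ranking by the unobserved errors. For Gaussian errors and maximal leverage $\eta \to 0$, D\"umbgen (2016) approximated the second moments of the rank differences up to $O(n\eta^{1/2} + n^2\eta^2)$, and he conjectured a formula for other distributions. We derive an approximation with remainder $O((n\eta)^{3/2})$ for smooth error densities with four moments and all designs with an intercept and $\eta$ bounded away from one. The number of covariables may be proportional to $n$, and the exponent $3/2$ cannot be lowered. For small $\eta$ we obtain the mean squared ranking error of every unit up to a factor $1 + O(\eta^{1/2})$. Finally we prove the conjecture, with the appropriate centering, and determine its exact range: among error distributions with finite variance, it holds precisely for those with a cube integrable density.
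\end{abstract}

%=====================
\section{Introduction}
%=====================

League tables of schools, clinics or regional offices are often based on adjusted figures. The raw figure $Y_i$ of unit $i$ is written as $Y_i = \mu_i + \eps_i$, where $\mu_i$ reflects the unit's circumstances and $\eps_i$ its own contribution. Suppose that $(\mu_i)_{i=1}^n$ lies in a known subspace of $\R^n$ which contains $\bs{1} = (1)_{i=1}^n$ and has dimension $p \ge 2$. If $\bs{H}$ is the orthogonal projection onto this subspace, the residual vector is $\hat{\beps} = (\bs{I} - \bs{H})\beps$. The table then reports the ranks $\hat{R}_i$ instead of the ranks $R_i$, with ranking errors $D_i$, where
\[
	\hat{R}_i := \sum_{k=1}^n 1_{[\hat{\eps}_k \le \hat{\eps}_i]} , \qquad
	R_i := \sum_{k=1}^n 1_{[\eps_k \le \eps_i]} , \qquad
	D_i := \hat{R}_i - R_i .
\]
Throughout, the $\eps_i$ are independent with distribution function $F$ and variance $\sigma^2 \in (0,\infty)$. A common shift has no effect on $D_i$, so we take their mean to be zero.

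For Gaussian errors, D\"umbgen (2016, Theorem~1) expressed $\Ex(D_iD_j)$ as a double sum of arcsines involving all entries of $\bs{H}$. His Theorem~2 extracts the role of the leverages: as $\eta := \max_k H_{kk} \to 0$,
\begin{equation}
\label{eq:old}
	\Ex(D_iD_j) \ = \ \frac{n^2 H_{ij} - n}{2\pi\sqrt{4 - \delta_{ij}}}
		+ O\bigl( n\eta^{1/2} + n^2\eta^2 \bigr) ,
\end{equation}
where $\delta_{ij} := 1_{[i=j]}$. For a bounded, uniformly continuous error density $f$ he conjectured that
\begin{equation}
\label{eq:conjecture}
	\Ex(D_iD_j) \ \approx \ \sigma^2 \kappa_{ij} \, n^2 H_{ij} ,
	\qquad \kappa_{ij} := \Ex \bigl( f(\eps_i) f(\eps_j) \bigr) .
\end{equation}
With $\gamma_m := \int f^m$ we have $\kappa_{ii} = \gamma_3$, and $\kappa_{ij} = \gamma_2^2$ for $i \ne j$.

Besides the conjecture, two questions remain. Formula \eqref{eq:old} is uninformative if some leverage is of order one, which is unavoidable when $p$ is proportional to $n$. And even as $\eta \to 0$, it does not give the size of $\Ex(D_i^2)$ for units near the center of the design, where the leading term vanishes.

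We are not aware of later work on these questions. The closest results concern the empirical distribution function of residuals; see Koul (1969) and Loynes (1980) for fixed $p$, and Portnoy (1986), Mammen (1996) and Chen and Lockhart (2001) for growing $p$. These are expansions in probability under growth restrictions on $p$. For random designs with $p$ proportional to $n$, limiting distributions of residuals were studied by El Karoui (2013). Here we need second moments, a random argument, and an accuracy far below the order $n^{1/2}$ at which the counts in an empirical distribution function fluctuate.

Section~\ref{sec:General} contains an approximation which does not require small leverages. In Section~\ref{sec:Small} we deduce a sharper form of \eqref{eq:old} and a formula with small relative error for all units. Section~\ref{sec:Rough} settles \eqref{eq:conjecture} under a necessary and sufficient condition. The proofs are collected in Section~\ref{sec:Proofs}.

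%==============================================
\section{Ranking errors without small leverage}
\label{sec:General}
%==============================================

In this section and the next we assume:
\begin{itemize}
\item[(S)] $\Ex(\eps_1^4) < \infty$, and $F$ has a density $f \in C^3(\R)$ with $\int (1 + x^2) f^{(m)}(x)^2 \, dx < \infty$ for $m = 0,1,2,3$.
\end{itemize}
Examples are the Gaussian, logistic, Gumbel and lognormal distributions, and Student's distributions with more than four degrees of freedom.

\paragraph{Centered leverages.}
The intercept moves all residuals by the same amount. We therefore work with the projection $\bs{P} := \bs{H} - n^{-1}\bs{1}\bs{1}^\top$ and put
\[
	h_k := P_{kk} = H_{kk} - n^{-1} , \quad
	g_k := 1 - h_k , \quad
	q := \sum_{k=1}^n h_k = p - 1 , \quad
	\bs{r} := (\bs{I} - \bs{P})\beps .
\]
The vectors $\bs{r}$ and $\hat{\beps}$ have the same ranks. The distance between two units in the design is measured by
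\[
	d_{ki} \ := \ \sqrt{H_{kk} + H_{ii} - 2H_{ik}} .
\]

\paragraph{Two sources of error.}
Let $\bar{F}(x) := n^{-1}\sum_{k=1}^n \Pr(r_k \le x)$, a nonrandom function, and define
\[
	A_i := n \bigl( \bar{F}(r_i) - F(\eps_i) \bigr) , \qquad
	V_i := \sqrt{2/\pi} \; \sigma\gamma_2 \sum_{k=1}^n d_{ki} .
\]
The variable $A_i$ is the displacement of unit $i$ relative to a continuum of competitors. The number $V_i$ accounts for the noise from counting finitely many of them.

\begin{Theorem}
\label{Theorem:general}
Suppose that {\rm (S)} holds and $\eta \le \eta_o < 1$. Then for all $i,j \in \{1,\ldots,n\}$,
\[
	\bigl| \Ex(D_iD_j) - \Ex(A_iA_j) - \delta_{ij}V_i \bigr| \ \le \ C (n\eta)^{3/2} ,
\]
where $C$ depends only on $F$ and $\eta_o$. The statement is false for every exponent smaller than $3/2$, even for Gaussian errors.
\end{Theorem}

To compare this with \eqref{eq:old}, note that
\[
	(n\eta)^{3/2} \ = \ n^{-1/6} (n\eta^{1/2})^{1/3} (n^2\eta^2)^{2/3}
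	\ \le \ n^{-1/6} \bigl( n\eta^{1/2} + n^2\eta^2 \bigr)
\]
for every design. If $\eta = O(1/n)$, the remainder drops from $O(n^{1/2})$ to $O(1)$. If $\eta$ is of order one, it is $O(n^{3/2})$ instead of the trivial $O(n^2)$.

\paragraph{Gaussian errors.}
In this case $\Ex(A_iA_j)$ depends only on $H_{ij}$ and the leverages. With
\[
	\Psi_\delta(x,y,z) := \arcsin\frac{\delta}{2} + \arcsin\frac{x}{\sqrt{yz}}
		- \arcsin\frac{x}{\sqrt{2y}} - \arcsin\frac{x}{\sqrt{2z}}
\]
we have
\begin{equation}
\label{eq:Gauss}
	\Ex(A_iA_j) \ = \ \frac{1}{2\pi} \sum_{k,\ell=1}^n
		\Psi_{\delta_{ij}} \bigl( \delta_{ij} - P_{ij}, \, g_i + g_k, \, g_j + g_\ell \bigr) .
\end{equation}
Indeed, $A_i = \sum_k \Ex \bigl( 1_{[\sqrt{g_k} Z \le r_i]} - 1_{[Z \le \eps_i]} \,\big|\, \beps \bigr)$ with an independent $Z \sim \mathcal{N}(0,\sigma^2)$. Represent $A_j$ with an independent copy of $Z$, and apply Sheppard's formula: two centered, jointly Gaussian variables with correlation $\rho$ are both negative with probability $1/4 + \arcsin(\rho)/(2\pi)$. In particular, if all leverages equal $p/n \le \eta_o$, then
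\[
	\Ex(D_i^2) \ = \ n^2 \Bigl( \frac{1}{6} - \frac{1}{\pi}\arcsin\frac{\sqrt{1 - q/n}}{2} \Bigr)
		+ V_i + O(p^{3/2}) .
\]

\paragraph{Many covariables.}
Let $F$ be any distribution satisfying (S). Suppose that $\max_k |H_{kk} - c| \to 0$ and $\max_{k \ne \ell}|H_{k\ell}| \to 0$ as $n \to \infty$, where $0 < c < 1$. By Lindeberg's theorem, $(\eps_k,r_k)$ converges in distribution, uniformly in $k$, to
\[
	\bigl( \eps_1, \ (1-c)\eps_1 + \sqrt{c(1-c)} \, Z \bigr) .
\]
Hence $\bar{F}$ converges uniformly to the distribution function of the second component. If $\rho_c$ is Spearman's correlation of this pair, Theorem~\ref{Theorem:general} yields $n^{-2}\Ex(D_i^2) \to (1 - \rho_c)/6$, uniformly in $i$.

%=========================================
\section{Ranking errors with small leverage}
\label{sec:Small}
%=========================================

For small $\eta$, the difference $n(\bar{F} - F)$ is close to $q$ times the function
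\[
	b(x) \ := \ x f(x) + \sigma^2 f'(x)/2 .
\]
This is the least squares case of the bias of residual distributions found by Portnoy (1986) and Mammen (1996). Put $\beta := \int b^2 f$.

\begin{Theorem}
\label{Theorem:small}
Under the assumptions of Theorem~\ref{Theorem:general}, $\beta > 0$, and for all $i,j$,
\begin{align}
\label{eq:absolute}
	\Ex(D_iD_j) \ &= \ \sigma^2\kappa_{ij}(n^2H_{ij} - n) + \delta_{ij}V_i + O(n^2\eta^2) , \\
\label{eq:relative}
	\Ex(D_i^2) \ &= \ \bigl( \sigma^2\gamma_3(n^2H_{ii} - n) + \beta(p-1)^2 + V_i \bigr)
		\bigl( 1 + O(\eta^{1/2}) \bigr) .
\end{align}
The implied constants depend only on $F$ and $\eta_o$.
\end{Theorem}

Since $V_i = O(n\eta^{1/2})$, formula \eqref{eq:absolute} contains \eqref{eq:old}. It also shows that the term $n\eta^{1/2}$ is absent for $i \ne j$ and explicit for $i = j$. For Gaussian errors, the first factor in \eqref{eq:relative} is
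\[
	\frac{n^2H_{ii} - n}{2\sqrt{3}\,\pi} + \frac{(p-1)^2}{24\sqrt{3}\,\pi}
		+ \frac{1}{\sqrt{2}\,\pi}\sum_{k=1}^n d_{ki} .
\]

\paragraph{Two simple examples.}
Consider simple linear regression with an odd number $n$ of equispaced design points and Gaussian errors. The middle unit has $H_{ii} = 1/n$, so \eqref{eq:old} gives only an upper bound. Here $\sum_k d_{ki} = \sqrt{3n}/2 + O(1)$, whence
\[
	\Ex(D_i^2) \ = \ \pi^{-1}\sqrt{3n/8} + O(1) .
\]

Next let $n = 2mq + 1$, and split the first $n-1$ units into $q$ blocks of size $2m$. Each block has one covariable, equal to $+1$ on half of the block, $-1$ on the other half, and zero elsewhere. Then $h_n = 0$ and $h_k = q/(n-1)$ for $k < n$, so
\[
	\Ex(D_n^2) \ = \ \Bigl( \beta q^2 + \sigma\gamma_2\sqrt{2(n-1)q/\pi} \Bigr)
		\bigl( 1 + O(m^{-1/2}) \bigr) .
\]
The two summands have the orders $n^2\eta^2$ and $n\eta^{1/2}$, and they balance when $p$ is of order $n^{1/3}$. Thus both parts of the remainder in \eqref{eq:old} are attained, and neither can be reduced without adding terms to the approximation.

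%==================================
\section{Rough error distributions}
\label{sec:Rough}
%==================================

We now drop (S) and the bound on $\eta$. The conjecture \eqref{eq:conjecture} has to be read with $H_{ij} - n^{-1}$ in place of $H_{ij}$. This correction is already visible in \eqref{eq:old}, and it is $o(n^2\eta)$ if $n\eta \to \infty$.

\begin{Theorem}
\label{Theorem:rough}
Let $F$ have finite variance $\sigma^2 > 0$.

\noindent
{\rm (a)} Suppose that $F$ has a density $f$ with $\int f^3 < \infty$. Then, uniformly in $n$, $\bs{H}$, $i$ and $j$,
\[
	\Ex(D_iD_j) \ = \ \sigma^2\kappa_{ij}(n^2H_{ij} - n) + o(n^2\theta)
	\quad\text{as} \ \ \theta := H_{ii} + H_{jj} + p/n \to 0 .
\]

\noindent
{\rm (b)} Suppose that $F$ has no such density. Let $n$ be even, and let the model consist of separate means for two groups of size $n/2$, so that $\eta = 2/n$. Then $\Ex(D_1^2)/(n^2\eta) \to \infty$ as $n \to \infty$.
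\end{Theorem}

As $\theta \le 3\eta$, part~(a) proves the conjecture. It needs only the leverages of the two units and the average leverage to be small, and $f$ may be discontinuous or unbounded. For instance, the approximation holds for gamma distributed errors if and only if the shape parameter exceeds $2/3$.

%============================
\section{Technical arguments}
\label{sec:Proofs}
%============================

By rescaling we may assume that $\sigma = 1$. Let $\bs{e}_1,\ldots,\bs{e}_n$ be the standard basis of $\R^n$, and set
\[
	\bs{u} := \bs{P}\beps , \quad
	\bs{P}^o := \bs{P} - \mathrm{diag}(h_1,\ldots,h_n) , \quad
	\bs{w} := \bs{P}^o\beps , \quad
	\bs{a}_{ki} := \bs{P}(\bs{e}_k - \bs{e}_i) .
\]
Then $r_k = \eps_k - u_k = g_k\eps_k - w_k$, where $w_k$ does not involve $\eps_k$. Moreover, $\|\bs{a}_{ki}\| = d_{ki}$ and
\[
	D_i = \sum_{k=1}^n \xi_{ki} , \qquad
	\xi_{ki} := 1_{[\eps_k - \eps_i \le \bs{a}_{ki}^\top\beps]} - 1_{[\eps_k - \eps_i \le 0]} .
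\]
Since $\bs{P}$ is an orthogonal projection with $\bs{P}\bs{1} = \bs{0}$,
\[
	|P_{k\ell}| \le \sqrt{h_kh_\ell} , \quad
	\sum_k P_{ik} = 0 , \quad
	\sum_k P_{ik}^2 = h_i , \quad
	\sum_k d_{ki}^2 = nh_i + q .
\]

Until the proof of Theorem~\ref{Theorem:rough} we assume (S) and $\eta \le \eta_o$. The constants in $\lesssim$ and $O(\cdot)$ depend only on $F$ and $\eta_o$. We write $\|X\|_m := (\Ex|X|^m)^{1/m}$, and $X = O_2(c)$ means $\|X\|_2 \lesssim c$. The operator $\Ex_k$ integrates over $\eps_k$ alone, and $X^{(k)}$ is the random variable $X$ with $\eps_k$ replaced by zero. We often use that $\|\bs{a}^\top\beps\|_4 \lesssim \|\bs{a}\|$.

Let $\HH$ be the Sobolev space with norm $\|\varphi\|_\HH^2 := \int (\varphi^2 + \varphi'^2)$, and recall that $\sup|\varphi| \le \|\varphi\|_\HH$. Put $\psi(x) := xf(x)$. By (S), the functions $f, f', f'', \psi, \psi'$ belong to $\HH$ and are therefore bounded.

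The matrix $\bs{P}^o$ is a difference of two positive semidefinite contractions, hence a contraction. So $\bs{M} := (\bs{P}^o)^2$ satisfies $(\bs{M}^2)_{kk} \le M_{kk} \le h_k$ and $|M_{k\ell}| \le \sqrt{h_kh_\ell}$. Consequently
\[
	Q \ := \ \sum_k \bigl( w_k^2 - \Ex(w_k^2) \bigr) \ = \ \beps^\top\bs{M}\beps - \mathrm{tr}(\bs{M})
\]
satisfies $\Ex(Q^2) \lesssim \mathrm{tr}(\bs{M}^2) \le q$.

Our first lemma concerns the smoothed counting function
\[
	S(x) \ := \ \sum_k \Ex_k 1_{[r_k \le x]} \ = \ \sum_k F\bigl( (x + w_k)/g_k \bigr) ,
\]
whose mean is $n\bar{F}(x)$.

\begin{Lemma}
\label{Lemma:smooth}
The first three derivatives of $\bar{F}$ are $O(1)$, and $B := n(\bar{F} - F)$ satisfies
\begin{equation}
\label{eq:B}
	|B| + |B'| \lesssim q , \qquad
	|B(x) - qb(x)| \lesssim q\eta^{1/2}(1 + |x|) .
\end{equation}
Furthermore,
\begin{equation}
\label{eq:S}
	\sup_x \bigl| S(x) - n\bar{F}(x) - f'(x)Q/2 \bigr| \ = \ O_2\bigl( \sqrt{\eta q} \bigr) .
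\end{equation}
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{Lemma:smooth}]
Let $f_k(x) := f(x/g_k)/g_k$. The distribution function $F_k$ of $r_k$ has density $\Ex f_k(x + w_k)$, and $g_k \ge 1 - \eta_o$. This gives the first claim. Differentiation with respect to the scale shows that
\[
	F(x/g_k) - F(x) = \int_{g_k}^1 \frac{\psi(x/g)}{g} \, dg , \qquad
	f_k(x) - f(x) = \int_{g_k}^1 \frac{\psi'(x/g)}{g^2} \, dg .
\]
The first integral is $O(h_k)$ and equals $h_k\psi(x) + O(h_k^2(1 + |x|))$. The second identity yields $\|f_k - f\|_\HH \lesssim h_k$. Since $w_k$ has mean zero and variance $h_kg_k$, Taylor's formula gives
\[
	F_k(x) = F(x/g_k) + h_kg_kf_k'(x)/2 + O(h_k^{3/2}) , \qquad
	F_k'(x) = f_k(x) + O(h_k) .
\]
Here $f_k'$ is bounded and $f_k'(x) = f'(x) + O(h_k(1 + |x|))$. Summing over $k$ proves \eqref{eq:B}.

For \eqref{eq:S} define twice continuously differentiable maps $\Lambda_k : \R \to \HH$ by
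\[
	\Lambda_k(w) \ := \ \int_0^w f_k(\cdot + v) \, dv - wf - w^2f'/2 .
\]
Then $\Lambda_k'(w) = f_k(\cdot + w) - f - wf'$ and $\Lambda_k''(w) = f_k'(\cdot + w) - f'$, so
\[
	\|\Lambda_k'(w)\|_\HH \lesssim h_k + w^2 , \qquad \|\Lambda_k''(w)\|_\HH \lesssim 1 .
\]
With $Z := \sum_k \Lambda_k(w_k)$ we have
\[
	S - n\bar{F} - f'Q/2 \ = \ Z - \Ex Z + f\sum_k w_k .
\]
The sum $\sum_k w_k = -\sum_k h_k\eps_k$ has second moment $\sum_k h_k^2 \le \eta q$.

To bound $Z - \Ex Z$ we use the inequality of Efron and Stein (1981) in the following form (Boucheron et al.\ 2013, Theorem~3.1): a square integrable function $X$ of independent variables has variance at most $\sum_\ell \Ex\bigl((X - X_\ell)^2\bigr)$, whenever $X_\ell$ is a function of all variables but the $\ell$-th. Applied to each coordinate in an orthonormal basis of $\HH$, it gives
\[
	\Ex\|Z - \Ex Z\|_\HH^2 \ \le \ \sum_\ell \Ex\|Z - Z^{(\ell)}\|_\HH^2 .
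\]
Let $\Gamma_\ell := \sum_k P^o_{k\ell}\Lambda_k'(w_k)$. Since $w_k - w_k^{(\ell)} = P^o_{k\ell}\eps_\ell$ and $\sum_k (P^o_{k\ell})^2 \le h_\ell$,
\[
	\|Z - Z^{(\ell)} - \eps_\ell\Gamma_\ell^{(\ell)}\|_\HH \lesssim h_\ell\eps_\ell^2 , \qquad
	\|\Gamma_\ell^{(\ell)} - \Gamma_\ell\|_\HH \lesssim h_\ell|\eps_\ell| .
\]
As $\eps_\ell$ and $\Gamma_\ell^{(\ell)}$ are independent, $\Ex\|Z - Z^{(\ell)}\|_\HH^2 \lesssim \Ex\|\Gamma_\ell\|_\HH^2 + h_\ell^2$. Finally, because $\bs{P}^o$ is a contraction,
\[
	\sum_\ell \Ex\|\Gamma_\ell\|_\HH^2 \ \le \ \sum_k \Ex\|\Lambda_k'(w_k)\|_\HH^2
	\ \lesssim \ \sum_k h_k^2 \ \le \ \eta q . \qedhere
\]
\end{proof}

The counting noise will be controlled by the next inequality. Its point is that the bound is a product of two small coefficients.

\begin{Lemma}
\label{Lemma:pairs}
Let $k \ne \ell$, and let $T_1, T_2$ be linear forms in $\beps$ whose coefficient vectors have norm $O(1)$. Suppose that $T_1$ does not involve $\eps_k$ and $T_2$ does not involve $\eps_\ell$. Let $\alpha_1$ be the coefficient of $\eps_\ell$ in $T_1$, and $\alpha_2$ that of $\eps_k$ in $T_2$. Then
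\[
	\Bigl| \Ex \Bigl( \bigl( 1_{[\eps_k \le T_1]} - F(T_1) \bigr)
		\bigl( 1_{[\eps_\ell \le T_2]} - F(T_2) \bigr) \Bigr) \Bigr|
	\ \lesssim \ |\alpha_1\alpha_2| .
\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{Lemma:pairs}]
We may assume that $|\alpha_1\alpha_2| \le 1/2$. Solving two linear equations, we can write
\[
	T_1 = X + \alpha_1(\eps_\ell - Y) , \qquad T_2 = Y + \alpha_2(\eps_k - X)
\]
with linear forms $X, Y = O_2(1)$ involving neither $\eps_k$ nor $\eps_\ell$. Put
\[
	U_1 := 1_{[\eps_k \le T_1]} - 1_{[\eps_k \le X]} , \qquad
	U_2 := 1_{[\eps_\ell \le T_2]} - 1_{[\eps_\ell \le Y]} .
\]
The second factor in the lemma is annihilated by $\Ex_\ell$, so we may subtract $1_{[\eps_k \le X]} - F(X)$ from the first. The resulting factor is annihilated by $\Ex_k$, so we may subtract $1_{[\eps_\ell \le Y]} - F(Y)$ from the second. The expectation thus equals $\Ex\bigl( (U_1 - \Ex_kU_1)(U_2 - \Ex_\ell U_2) \bigr)$.

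If $U_1 \ne 0$, then $|\eps_k - X| \le |\alpha_1||\eps_\ell - Y|$. If $U_2 \ne 0$, then $|\eps_\ell - Y| \le |\alpha_2||\eps_k - X|$. Both together force $\eps_k = X$, so $U_1U_2 = 0$ almost surely. Since $f$ is bounded, $|\Ex_kU_1| \lesssim |\alpha_1||\eps_\ell - Y|$ and $|\Ex_\ell U_2| \lesssim |\alpha_2||\eps_k - X|$. Hence each of the three remaining products is
\[
	O\bigl( |\alpha_1\alpha_2| (1 + |\eps_k - X|)(1 + |\eps_\ell - Y|) \bigr) ,
\]
and the claim follows on taking expectations.
\end{proof}

Now fix $i$ and $j$, possibly equal, and put
\[
	h := \max(h_i,h_j) , \qquad \tau_k := h + h_k , \qquad \lambda := \sum_k \tau_k = nh + q .
\]
The statements below remain true with $i$ and $j$ interchanged. Note that $1 \le \lambda \le 2n\eta$, $d_{ki}^2 \le 2\tau_k$ and $|P_{ik}| \le \tau_k$. The components of $\bs{a}_{ki}$ with index $i$, $j$ or $k$ have modulus at most $2\tau_k$. By the Cauchy--Schwarz inequality,
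\begin{equation}
\label{eq:CS}
	\sum_k |P_{ik}|\sqrt{\tau_k} \le \sqrt{h\lambda} , \qquad
	\sum_k |P_{ik}|\tau_k \le \sqrt{2h\eta\lambda} .
\end{equation}

Let $\KK_i$ be the set of all $k \ne i$ with $|P_{ik}| \le (1 - \eta_o)/2$. The number of other indices $k \ne i$ is at most $4h/(1 - \eta_o)^2$. For $k \in \KK_i$ we have $c_{ki} := g_k + P_{ik} \ge (1 - \eta_o)/2$, and
\[
	r_k - r_i = c_{ki}(\eps_k - \eps_i - t_{ki}) , \qquad
	t_{ki} := \frac{\bs{a}_{ki}^\top\beps + (1 - c_{ki})(\eps_i - \eps_k)}{c_{ki}} .
\]
Since $1 - c_{ki}$ is the $k$-th component of $\bs{a}_{ki}$, the linear form $t_{ki}$ does not involve $\eps_k$. Its coefficients of $\eps_i$ and $\eps_j$ are $O(\tau_k)$, and
\begin{equation}
\label{eq:t}
	\|t_{ki}\|_4 \lesssim \sqrt{\tau_k} , \qquad t_{ki} = \bs{a}_{ki}^\top\beps + O_2(\tau_k) .
\end{equation}
For $k \in \KK_i$ we thus have $\xi_{ki} = 1_{[\eps_k \le \eps_i + t_{ki}]} - 1_{[\eps_k \le \eps_i]}$, and we set
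\[
	m_{ki} := \Ex_k\xi_{ki} = F(\eps_i + t_{ki}) - F(\eps_i) , \qquad \zeta_{ki} := \xi_{ki} - m_{ki} .
\]
Then $|\zeta_{ki}| \le 1$ and $\Ex_k\zeta_{ki} = 0$. As $f$ and $\psi$ are bounded,
\begin{equation}
\label{eq:zeta}
	\Ex_k \bigl( (1 + |\eps_k|)|\zeta_{ki}| \bigr) \ \lesssim \ |t_{ki}| .
\end{equation}
Finally let
\[
	N_i := \sum_{k \in \KK_i}\zeta_{ki} , \qquad G_i := f'(r_i)Q/2 , \qquad L_i := -nf(\eps_i)w_i .
\]

\begin{Lemma}
\label{Lemma:expansion}
We have
\begin{align}
\label{eq:D}
	D_i \ &= \ A_i + N_i + G_i + O_2\bigl( \sqrt{\eta\lambda} \bigr) , \\
\label{eq:A}
	A_i \ &= \ L_i + B(\eps_i) + O_2\bigl( nh + q\sqrt{h} \bigr) .
\end{align}
In particular, $\|A_i\|_2 \lesssim n\sqrt{h} + q$ and $\|A_i - L_i\|_2 \lesssim \lambda$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{Lemma:expansion}]
Put $T_k := \eps_i + t_{ki}$ for $k \in \KK_i$, and $T_k' := (r_i + w_k)/g_k$ for all $k$. Then $T_i' = \eps_i$ and $\sum_k F(T_k') = S(r_i)$. Since only $O(h)$ indices $k \ne i$ lie outside $\KK_i$,
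\[
	D_i \ = \ N_i + S(r_i) - nF(\eps_i) + \sum_{k \in \KK_i} \bigl( F(T_k) - F(T_k') \bigr) + O(h) .
\]
By \eqref{eq:S}, $S(r_i) - nF(\eps_i) = A_i + G_i + O_2(\sqrt{\eta q})$. The identities $r_k - r_i = g_k(\eps_k - T_k') = c_{ki}(\eps_k - T_k)$ show that $T_k - T_k' = P_{ik}(\eps_k - T_k)/g_k$. Hence Taylor's formula and \eqref{eq:t} give
\[
	F(T_k) - F(T_k') \ = \ f(\eps_i)P_{ik}(\eps_k - \eps_i) + O_2\bigl( |P_{ik}|\sqrt{\tau_k} \bigr) .
\]
We have $\sum_{k=1}^n P_{ik}(\eps_k - \eps_i) = u_i = O_2(\sqrt{h})$, and the indices outside $\KK_i$ contribute $O_2(h)$ to this sum. By \eqref{eq:CS}, the sum of the $F(T_k) - F(T_k')$ is therefore $O_2(\sqrt{h\lambda})$. This proves \eqref{eq:D}.

For \eqref{eq:A} write $A_i = n\bigl( F(\eps_i - u_i) - F(\eps_i) \bigr) + B(\eps_i - u_i)$. The first summand is $-nf(\eps_i)u_i + O(nu_i^2) = L_i + O_2(nh)$. The second is $B(\eps_i) + O_2(q\sqrt{h})$ by \eqref{eq:B}.
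\end{proof}

\begin{Lemma}
\label{Lemma:moments}
We have
\begin{gather}
\label{eq:NN}
	\Ex(N_iN_j) \ = \ \delta_{ij}V_i + O\bigl( \lambda + \eta^{1/2}V_i \bigr) , \\
\label{eq:cross}
	|\Ex(A_iN_j)| + |\Ex(A_iG_j)| + |\Ex(N_iG_j)|
	\ \lesssim \ \lambda + (n\sqrt{h} + q)\sqrt{\eta\lambda} .
\end{gather}
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{Lemma:moments}]
\emph{The product $N_iN_j$.} Let $k \in \KK_i$ and $\ell \in \KK_j$ be different. We apply Lemma~\ref{Lemma:pairs} to the four choices $T_1 \in \{\eps_i, \eps_i + t_{ki}\}$, $T_2 \in \{\eps_j, \eps_j + t_{\ell j}\}$ and obtain
\[
	|\Ex(\zeta_{ki}\zeta_{\ell j})| \ \lesssim \
	\bigl( \delta_{i\ell} + |P_{k\ell} - P_{i\ell}| \bigr)\bigl( \delta_{jk} + |P_{k\ell} - P_{jk}| \bigr) .
\]
Since $\sum_{k,\ell}(P_{k\ell} - P_{i\ell})^2 = \sum_k d_{ki}^2 \le \lambda$, the sum of the right hand side over all $k,\ell$ is at most $1 + 4\sqrt{nh} + \lambda \lesssim \lambda$. It remains to treat the terms with $k = \ell$, for which
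\[
	\Ex(\zeta_{ki}\zeta_{kj}) = \Ex(\xi_{ki}\xi_{kj}) - \Ex(m_{ki}m_{kj})
	= \Ex(\xi_{ki}\xi_{kj}) + O(\tau_k) .
\]

Suppose that $i \ne j$. We claim that $\Ex|\xi_{ki}\xi_{kj}| \lesssim \tau_k$. We have $|t_{ki}| + |t_{kj}| \le Y + C_o\tau_k|\eps_i|$ with a constant $C_o$ and a variable $0 \le Y = O_2(\sqrt{\tau_k})$ involving neither $\eps_i$ nor $\eps_k$. The claim is trivial unless $C_o\tau_k \le 1/2$. If $\xi_{ki}\xi_{kj} \ne 0$, then $|\eps_i - \eps_j| \le |t_{ki}| + |t_{kj}|$, and this implies the event
\[
	E \ := \ \bigl\{ |\eps_i - \eps_j| \le 2Y + 2C_o\tau_k|\eps_j| \bigr\} .
\]
Integrating first over $\eps_k$ and then over $\eps_i$ gives
\[
	\Ex|\xi_{ki}\xi_{kj}| \ \lesssim \ \Ex(|t_{ki}|1_E)
	\ \lesssim \ \tau_k + \Ex\bigl( Y(Y + \tau_k|\eps_j|) \bigr) \ \lesssim \ \tau_k .
\]

Suppose that $i = j$. Then
\[
	\Ex(\xi_{ki}^2) = \Ex|m_{ki}| = \Ex\bigl( f(\eps_i)|t_{ki}| \bigr) + O(\tau_k)
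	= \gamma_2\Ex|\bs{a}_{ki}^\top\beps| + O(\tau_k) ,
\]
because both $t_{ki}$ and $\bs{a}_{ki}^\top\beps$ equal $t_{ki}^{(i)} + O_2(\tau_k)$. By Goldstein (2010), if a sum of independent centered variables has variance one, the $L^1$ distance between its distribution function and the standard Gaussian one is at most the sum of the third absolute moments. Therefore
\[
	\bigl| \Ex|\bs{a}^\top\beps| - \sqrt{2/\pi}\,\|\bs{a}\| \bigr|
	\ \le \ \Ex\bigl(|\eps_1|^3\bigr)\max_\ell|a_\ell| .
\]
The $\ell$-th component of $\bs{a}_{ki}$ is $(\bs{P}\bs{e}_\ell)^\top\bs{a}_{ki}$, which has modulus at most $\eta^{1/2}d_{ki}$. Summing over $k$ completes the proof of \eqref{eq:NN}.

\smallskip
\emph{The product $A_iN_j$.} For $k \in \KK_j \setminus \{i\}$,
\[
	A_i = A_i^{(k)} - nP_{ik}\eps_k\bar{F}'(r_i^{(k)}) + O(nP_{ik}^2\eps_k^2) , \qquad
	\Ex_k(\eps_k\zeta_{kj}) = \int_{\eps_j}^{\eps_j + t_{kj}}\psi(x) \, dx .
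\]
The integral is $\psi(\eps_j)t_{kj} + O(t_{kj}^2)$. Moreover, $\Ex(A_i^{(k)}\zeta_{kj}) = 0$ and $\|r_i^{(k)} - \eps_i\|_2 \le \sqrt{h}$. Hence
\[
	\Ex(A_i\zeta_{kj}) \ = \ -nP_{ik}\Ex\bigl( \bar{F}'(\eps_i)\psi(\eps_j)t_{kj} \bigr)
		+ O\bigl( n|P_{ik}|\tau_k \bigr) .
\]
Only the coefficients of $\eps_i$ and $\eps_j$ in $t_{kj}$ contribute to the expectation on the right, so it is $O(\tau_k)$. By \eqref{eq:CS}, the sum over these $k$ is $O(n\sqrt{h\eta\lambda})$. If $i \in \KK_j$, then Lemma~\ref{Lemma:expansion} and \eqref{eq:zeta} bound the remaining term:
\[
	|\Ex(A_i\zeta_{ij})| \ \lesssim \ \|A_i - L_i\|_2 + n\Ex|w_it_{ij}| \ \lesssim \ \lambda .
\]

\smallskip
\emph{The product $A_iG_j$.} Use \eqref{eq:A}, and then H\"older's inequality with $\|L_i + B(\eps_i)\|_4 \lesssim n\sqrt{h} + q$, $\|r_j - \eps_j\|_4 \lesssim \sqrt{h}$ and $\|Q\|_2 \lesssim \sqrt{q}$. This gives
\[
	2\Ex(A_iG_j) \ = \ \Ex\bigl( (L_i + B(\eps_i))f'(\eps_j)Q \bigr)
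		+ O\bigl( (n\sqrt{h} + q)\sqrt{hq} \bigr) .
\]
Let $J := \{i,j\}$ and $\tilde{w}_i := \sum_{\ell \notin J}P_{i\ell}\eps_\ell = w_i - P^o_{ij}\eps_j$. Then
\begin{align*}
	\Ex(Q \,|\, \eps_i,\eps_j) \ &= \ \sum_{k,\ell \in J} M_{k\ell}(\eps_k\eps_\ell - \delta_{k\ell}) , \\
	\Ex(\tilde{w}_iQ \,|\, \eps_i,\eps_j) \ &= \ \sum_{\ell \notin J} P_{i\ell}
		\Bigl( M_{\ell\ell}\Ex(\eps_1^3) + 2\sum_{k \in J}M_{k\ell}\eps_k \Bigr) .
\end{align*}
So the term with $B(\eps_i)$ is $O(qh) = O(\lambda)$. The term with $L_i$ is at most a constant times $nh\sqrt{q} + n\sum_\ell|P_{i\ell}|\tau_\ell \lesssim n\sqrt{h\eta\lambda}$ in modulus.

\smallskip
\emph{The product $N_iG_j$.} For $k \in \KK_i \setminus \{j\}$ we have $Q - Q^{(k)} = M_{kk}\eps_k^2 + 2\eps_kv_k$ with $v_k := \sum_{\ell \ne k}M_{k\ell}\eps_\ell = O_2(\sqrt{h_k})$. Thus $Q^{(k)} = O_2(\sqrt{q})$ and
\[
	|G_j - G_j^{(k)}| \ \lesssim \ |\eps_k|\bigl( |P_{jk}||Q^{(k)}| + |v_k| \bigr) + h_k\eps_k^2 .
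\]
Since $\Ex(\zeta_{ki}G_j^{(k)}) = 0$, inequality \eqref{eq:zeta} yields $|\Ex(\zeta_{ki}G_j)| \lesssim |P_{jk}|\sqrt{q\tau_k} + \tau_k$. These bounds sum to $O(\lambda)$ by \eqref{eq:CS}. A term with $k = j$, if present, is $O(\sqrt{q}) = O(\lambda)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Theorem:general}]
Let $s := n\sqrt{h} + q + \sqrt{V_i + V_j}$, so that $\sqrt{\lambda} \le s$. Lemma~\ref{Lemma:expansion}, and \eqref{eq:NN} for the pair $(i,i)$, show that $\|A_i\|_2 + \|N_i\|_2 \lesssim s$. Also $\|G_i\|_2 \lesssim \sqrt{\lambda}$. Multiply the expansions \eqref{eq:D} of $D_i$ and $D_j$. We bound $\Ex(G_iG_j)$ and all products containing a remainder by the Cauchy--Schwarz inequality, and use Lemma~\ref{Lemma:moments} for the others. The result is
\begin{equation}
\label{eq:local}
	\bigl| \Ex(D_iD_j) - \Ex(A_iA_j) - \delta_{ij}V_i \bigr|
	\ \lesssim \ \lambda + s\sqrt{\eta\lambda} + \eta^{1/2}V_i .
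\end{equation}
Now $\lambda \le 2n\eta$, $V_i + V_j \lesssim n\eta^{1/2}$, $s \lesssim n\eta^{1/2}$ and $n\eta \ge 1$. The asserted bound follows.

For the optimality of the exponent, take Gaussian errors and fix $x \in (0,1/2)$; constants may now depend on $x$. Let $n = 8m + 1$, and split $\{1,\ldots,n-1\}$ into sets $I_1, I_2$ of size $4m$. For large $n$ there is a unit vector $\bs{v} \perp \bs{1}$ with $v_n = \sqrt{1 - x}$ which is constant on $I_1$ and on $I_2$, with values $\sqrt{x/n} + O(1/n)$ and $-\sqrt{x/n} + O(1/n)$, respectively. Split $I_2$ into blocks of four, and attach to each block the contrast $(1,1,-1,-1)/2$. Let $\bs{P}$ project onto the span of $\bs{v}$ and these $m$ contrasts.

Then $g_n = x$, while $g_k$ equals $1 + O(1/n)$ on $I_1$ and $3/4 + O(1/n)$ on $I_2$. For large $n$ we have $\eta \le 1 - x/2$, and only one leverage reaches $1/2$. Under the latter condition, the exact formula in Theorem~1 of D\"umbgen (2016) applies. Its summands are bounded, and collecting those with $k = \ell$ in the remainder gives
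\[
	2\pi\Ex(D_n^2) = \sum_{\substack{k,\ell < n \\ k \ne \ell}}
	\Psi_1\bigl( x + P_{nk} + P_{n\ell} - P_{k\ell}, \ x + g_k + 2P_{nk}, \ x + g_\ell + 2P_{n\ell} \bigr) + O(n) .
\]
Here $P_{nk} = v_nv_k = O(n^{-1/2})$, and $P_{k\ell} = O(1/n)$ for all but $O(n)$ pairs. Put $\chi_x(y,z) := (\partial_1\Psi_1 + 2\partial_2\Psi_1)(x, x + y, x + z)$. By \eqref{eq:Gauss}, Taylor's formula and the symmetry of $\Psi_1$ in its last two arguments,
\begin{align*}
	2\pi\bigl( \Ex(D_n^2) - \Ex(A_n^2) \bigr)
	&= 2\sum_{k,\ell < n} P_{nk}\,\chi_x(g_k,g_\ell) + O(n) \\
	&= \frac{\sqrt{x(1-x)}}{2}\,n^{3/2}\sum_{z \in \{3/4,\,1\}}\bigl( \chi_x(1,z) - \chi_x(3/4,z) \bigr) + O(n) .
\end{align*}
At $x = 0$ the summands equal $(1 - \sqrt{4/3})(z^{-1/2} - 2^{-1/2}) < 0$. By continuity the sum is nonzero for small $x > 0$. As $V_n = O(n)$, the approximation error then has exact order $n^{3/2}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Theorem:small}]
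If $\beta = 0$, then $f'(x) = -2xf(x)$ on the open set $\{f > 0\}$. On a component of this set, $f$ is a positive multiple of $\exp(-x^2)$. By continuity the component is $\R$, so the variance is $1/2$, contradicting $\sigma = 1$.

For \eqref{eq:absolute} it suffices, by Theorem~\ref{Theorem:general} and $\|A_i - L_i\|_2 \lesssim n\eta$, to show that
\begin{equation}
\label{eq:LL}
	\Ex(L_iL_j) = n^2\kappa_{ij}P_{ij} + O(n^2\eta^2) , \qquad
	\Ex\bigl( L_i(A_j - L_j) \bigr) = O(n^2\eta^2) .
\end{equation}
Write $w_i = \tilde{w}_i + P^o_{ij}\eps_j$ and $w_j = \tilde{w}_j + P^o_{ij}\eps_i$. The pair $(\tilde{w}_i,\tilde{w}_j)$ is centered and independent of $(\eps_i,\eps_j)$, and $\Ex(\tilde{w}_i\tilde{w}_j) = P_{ij} + O(\eta^2)$. This gives the first part of \eqref{eq:LL}. Next, since $r_j = g_j\eps_j - w_j$,
\[
	n^{-1}(A_j - L_j) \ = \ \varphi_0(\eps_j) + \varphi_1(\eps_j)w_j + \varphi_2(\eps_j)w_j^2 + O(|w_j|^3)
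\]
with $\varphi_0(x) := \bar{F}(g_jx) - F(x)$, $\varphi_1(x) := f(x) - \bar{F}'(g_jx)$ and $\varphi_2(x) := \bar{F}''(g_jx)/2$. By \eqref{eq:B} and the boundedness of $xf(x)$ and $xf'(x)$, we have $|\varphi_0| + |\varphi_1| \lesssim \eta$, while $|\varphi_2| \lesssim 1$.

After multiplication by $f(\eps_i)w_i$, each of the four terms has expectation $O(\eta^2)$. For the second and fourth this follows from H\"older's inequality, and for the first from $\Ex(w_i \,|\, \eps_i,\eps_j) = P^o_{ij}\eps_j$. For the third, replacing $w_i, w_j$ by $\tilde{w}_i, \tilde{w}_j$ costs $O(\eta^2)$, and
\[
	\Ex(\tilde{w}_i\tilde{w}_j^2) \ = \ \Ex(\eps_1^3)\sum_{\ell \notin \{i,j\}}P_{i\ell}P_{j\ell}^2 \ = \ O(\eta^2) .
\]
This proves \eqref{eq:LL}.

For \eqref{eq:relative} take $j = i$. Since $d_{ki} \le 2\eta^{1/2}$, we have $\lambda = \sum_k d_{ki}^2 \lesssim \eta^{1/2}V_i$. So the right hand side of \eqref{eq:local} is $O(\eta^{1/2}s^2)$. By \eqref{eq:A} and \eqref{eq:B},
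\[
	A_i \ = \ L_i + qb(\eps_i) + O_2(\eta^{1/2}s) .
\]
The first two summands are orthogonal, with second moments $\gamma_3n^2h_ig_i$ and $\beta q^2$. Hence
\[
	\Ex(D_i^2) \ = \ \gamma_3n^2h_i + \beta q^2 + V_i + O(\eta^{1/2}s^2) .
\]
Because $\gamma_3$ and $\beta$ are positive, $s^2 \lesssim \gamma_3n^2h_i + \beta q^2 + V_i$, and \eqref{eq:relative} follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Theorem:rough}]
(a) All estimates are uniform as $\theta \to 0$. Note that $n\theta \ge 1$ and $\gamma_2^2 \le \gamma_3 < \infty$. Let $\KK := \{k : h_k \le \theta^{1/4}\}$ and $D_i' := \sum_{k \in \KK}\xi_{ki}$. At most $q\theta^{-1/4} \le n\theta^{3/4}$ indices lie outside $\KK$, so
\begin{equation}
\label{eq:trim}
	|D_i - D_i'| \ \le \ n\theta^{3/4} .
\end{equation}

Consider different $k,\ell \in \KK \setminus \{i,j\}$, and put $\tau := \theta + h_k + h_\ell \le 3\theta^{1/4}$. We claim that
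\begin{equation}
\label{eq:rough}
	\Ex(\xi_{ki}\xi_{\ell j}) \ = \ \kappa_{ij}\,\bs{a}_{ki}^\top\bs{a}_{\ell j} + o(\tau) .
\end{equation}
The pair $(X,Y) := (\eps_k - \eps_i, \eps_\ell - \eps_j)$ has the density
\[
	\omega(x,y) \ = \ \Ex\bigl( f(\eps_i + x)f(\eps_j + y) \bigr) .
\]
By H\"older's inequality and the continuity of translations in $L^2$ and $L^3$, this density is continuous and bounded by $\omega(0,0) = \kappa_{ij}$.

Let $U$ and $W$ arise from $\bs{a}_{ki}^\top\beps$ and $\bs{a}_{\ell j}^\top\beps$ by deleting the coordinates in $I := \{i,j,k,\ell\}$. The deleted coefficients have modulus at most $2\tau$. Thus $(U,W)$ is independent of $(X,Y)$, both components have variance at most $2\tau$, and $\Ex(UW) = \bs{a}_{ki}^\top\bs{a}_{\ell j} + O(\tau^2)$. Put
\[
	\xi := 1_{[X \le U]} - 1_{[X \le 0]} , \qquad \xi' := 1_{[Y \le W]} - 1_{[Y \le 0]} .
\]
Fix $\delta \in (0,1)$. Since the variance is finite, the event $\{2\tau\sum_{m \in I}|\eps_m| > \delta\sqrt{\tau}\}$ has probability $o(\tau)$. Outside this event,
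\[
	|\xi_{ki}\xi_{\ell j} - \xi\xi'| \ \le \
	1_{[|X - U| \le \delta\sqrt{\tau}, \ |Y| \le |W| + \delta\sqrt{\tau}]}
	+ 1_{[|X| \le |U|, \ |Y - W| \le \delta\sqrt{\tau}]} .
\]
The right hand side has expectation $O(\delta\tau)$, because $\omega$ is bounded. As $\delta$ is arbitrary,
\[
	\Ex(\xi_{ki}\xi_{\ell j}) \ = \ \Ex(\xi\xi') + o(\tau)
	\ = \ \Ex\int_0^U\!\!\int_0^W \omega(x,y) \, dy \, dx + o(\tau) .
\]
The variables $(\bs{a}^\top\beps)^2$ with $\|\bs{a}\| \le 1$ and arbitrary $n$ are uniformly integrable. To see this, split each error into a bounded centered part and a centered part with small variance; the first gives a bounded fourth moment, the second a small second moment. Hence $|UW|/\tau$ is uniformly integrable. Since $(U,W) \to 0$ in probability and $\omega$ is bounded and continuous, the last expectation is $\kappa_{ij}\Ex(UW) + o(\tau)$. This proves \eqref{eq:rough}.

There are at most $5n$ other pairs $(k,\ell) \in \KK^2$. For these, $\bs{a}_{ki}^\top\bs{a}_{\ell j} = o(1)$ and $\Ex(\xi_{ki}\xi_{\ell j}) = o(1)$. Indeed $\xi_{ii} = 0$, and for $k \ne i$ we have $\Ex|\xi_{ki}| \le \Pr(|\eps_k - \eps_i| \le |\bs{a}_{ki}^\top\beps|) \to 0$. These pairs contribute $o(n) = o(n^2\theta)$. Since $\sum_{k,\ell}(\theta + h_k + h_\ell) \le 3n^2\theta$, we obtain
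\[
	\Ex(D_i'D_j') \ = \ \kappa_{ij}\Bigl( \sum_{k \in \KK}\bs{a}_{ki} \Bigr)^{\!\top}
		\Bigl( \sum_{\ell \in \KK}\bs{a}_{\ell j} \Bigr) + o(n^2\theta) .
\]
The full sum $\sum_{k=1}^n\bs{a}_{ki} = -n\bs{P}\bs{e}_i$ has norm at most $n\theta^{1/2}$, and the omitted part has norm at most $\sqrt{2}\,n\theta^{3/4}$. So $\Ex(D_i'D_j') = \kappa_{ij}n^2P_{ij} + o(n^2\theta)$. The same argument for the pairs $(i,i)$ and $(j,j)$, with the same $\theta$, shows that $\|D_i'\|_2$ and $\|D_j'\|_2$ are $O(n\theta^{1/2})$. By \eqref{eq:trim} we may therefore replace $D_i'D_j'$ by $D_iD_j$.

\smallskip
(b) Let unit $1$ belong to the first group, and let $T$ be the mean error of the second group minus that of the first. Then $\xi_{k1} = 0$ in the first group, and $\xi_{k1} = 1_{[\eps_k - \eps_1 \le T]} - 1_{[\eps_k - \eps_1 \le 0]}$ in the second. In particular, all products $\xi_{k1}\xi_{\ell 1}$ are nonnegative.

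Put $\delta := n^{-1/2}$ and $J_\nu := [\nu\delta, (\nu+1)\delta)$ for integers $-n \le \nu < n$. For different $k,\ell$ in the second group write $T = T_o + 2(\eps_k + \eps_\ell - \eps_1)/n$. The variable $T_o$ is independent of these three errors, and $T_o/\delta$ converges in distribution to $\mathcal{N}(0,4)$.

Suppose that $T_o \le -7\delta$, that $\eps_1,\eps_k,\eps_\ell$ lie in the same $J_\nu$, and that $\eps_1 \ge \max(\eps_k,\eps_\ell)$. The three errors have modulus at most $n^{1/2}$, so $T \le -\delta$ and $\xi_{k1} = \xi_{\ell 1} = -1$. By symmetry, this event has probability at least $\Pr(T_o \le -7\delta)\sum_\nu \Pr(\eps_1 \in J_\nu)^3/3$. Hence for some $c > 0$ and all large $n$,
\[
	\Ex(D_1^2) \ \ge \ cn^2\sum_\nu\Pr(\eps_1 \in J_\nu)^3 \ = \ cn\int\tilde{f}_n^3 ,
	\qquad \tilde{f}_n := \delta^{-1}\sum_\nu\Pr(\eps_1 \in J_\nu)1_{J_\nu} .
\]
If $\Ex(D_1^2)/n$ were bounded along a subsequence, the histograms $\tilde{f}_n$ would be bounded in $L^3$ along it. For continuous $\varphi$ with compact support, $\int\varphi\tilde{f}_n \to \int\varphi \, dF$. So $|\int\varphi \, dF|$ would be at most a constant times the $L^{3/2}$ norm of $\varphi$. By duality $F$ would have a density in $L^3$, contrary to the assumption.
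\end{proof}

\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{0.6ex}

Boucheron, S., Lugosi, G. and Massart, P. (2013). \textsl{Concentration Inequalities}. Oxford University Press.

Chen, G. and Lockhart, R.A. (2001). Weak convergence of the empirical process of residuals in linear models with many parameters. \textsl{Ann.\ Statist.} \textbf{29}, 748--762.

D\"umbgen, L. (2016). (Ab)Using regression for data adjustment. Technical Report 78, University of Bern. arXiv:1202.1964 (first version 2012).

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \textsl{Ann.\ Statist.} \textbf{9}, 586--596.

El Karoui, N. (2013). Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: rigorous results. arXiv:1311.2445.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. \textsl{Ann.\ Probab.} \textbf{38}, 1672--1689.

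Koul, H.L. (1969). Asymptotic behavior of Wilcoxon type confidence regions in multiple linear regression. \textsl{Ann.\ Math.\ Statist.} \textbf{40}, 1950--1979.

Loynes, R.M. (1980). The empirical distribution function of residuals from generalised regression. \textsl{Ann.\ Statist.} \textbf{8}, 285--298.

Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. \textsl{Ann.\ Statist.} \textbf{24}, 307--335.

Portnoy, S. (1986). Asymptotic behavior of the empiric distribution of M-estimated residuals from a regression model with many parameters. \textsl{Ann.\ Statist.} \textbf{14}, 1152--1170.

\endgroup

\end{document}
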